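# The Reordering Threshold of the Interleaved Regulator for Many Independent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator, which underlies IEEE Asynchronous Traffic Shaping, restores the leaky-bucket contracts of many flows with one FIFO queue. After a FIFO system, it adds nothing to the worst-case delay. Thomas and Le Boudec showed that no service curve explains this property, and that an adversary who coordinates three sources can turn arbitrarily little reordering into unbounded delay. We ask how much reordering the regulator tolerates when the sources are independent.

We first give an additive per-flow condition under which the extra delay has an exponential tail, after any lossless FIFO-per-flow system with bounded delay and reordering. We then find the exact threshold for $n\to\infty$ independent, identically distributed stationary flows with a minimum packet spacing and non-resonant timing, when reordering and rate margin are of order $1/n$. Above the threshold, the delay grows linearly with high probability, and a threshold of the same form applies to purely random jitter. Below it, the regulator is stable with high probability if the flows are periodic, or on-off with bounded active periods and exponential silences. For on-off flows without margin, the critical worst-case reordering is $1/(eN)$ seconds, where $N$ is the number of same-flow packet pairs per second that meet their contract with equality. For periodic flows, we obtain the critical rate margin.

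## I. Introduction

Time-sensitive networks use traffic regulators to stop the burstiness of flows from growing along their paths. The interleaved regulator (IR) [2], [3], standardized as Asynchronous Traffic Shaping [4], does so with a single first-in, first-out (FIFO) queue. Its analysis rests on the *shaping-for-free* property: an IR that restores the source contracts after a FIFO system does not increase the worst-case delay.

Redundant paths, parallel switching fabrics and merged input ports are not FIFO. Engineers therefore need to know what happens near the shaping-for-free conditions, and would like a small deviation to cost a small penalty. Thomas and Le Boudec [1] looked for a service curve that would give such a result and proved that none exists. Their adversary, Spring, makes the delay diverge with an arbitrarily small amount of reordering.

Spring controls the sources as well as the upstream system, and it aligns the sources precisely and forever. This leaves open whether the instability threatens a network whose sources are unrelated. In simulations of an in-car network, it arises by chance for some configurations and not for others [7]. To our knowledge, no theorem separates the two cases.

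We keep the upstream system as a black box and assume that the sources are independent. Let $J$ be the largest lead in emission time that one packet can lose to another. Our contributions are:

- For any number of independent flows, we give a condition, additive over the flows, under which the delay penalty has an exponential tail. The bound holds simultaneously for all lossless FIFO-per-flow systems with bounded delay and reordering at most $J$ (Theorem 1).
- For $n\to\infty$ i.i.d. stationary non-resonant flows with a minimum packet spacing, and for $J$ and the rate margin of order $1/n$, we identify an explicit number $\Phi^*$. With high probability, the IR is unstable if $\Phi^*>1$. For periodic or on-off flows, it is stable with high probability if $\Phi^*<1$. This is our main result (Theorem 2). It covers worst-case reordering and random jitter.
- In this regime, an IR configured with the source contracts of on-off flows has the worst-case threshold $J=1/(eN)$, where $N$ is the total rate of packet pairs that meet their contract with equality (Corollary 1).
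- In the same regime, periodic flows need a positive rate margin even against random jitter, and we determine the critical margin (Corollary 2).

Section II gives the background, Section III the related work and Section IV the model. Section V contains the delay bound and Section VI the threshold. Section VII concludes.

## II. Background

### A. Leaky-Bucket Contracts and Slack

Let $A_p$ be the emission time of packet $p$. A *pair* $(p,q)$ consists of a packet $p$ and any later packet $q$ of the same flow. Its *length* is $\ell(p,q)=A_q-A_p$. Let $L(p,q)$ be the total size of the flow's packets from $p$ to $q$ inclusive. The flow obeys the leaky-bucket contract $\gamma_{r,b}$ exactly when no packet is larger than $b$ and every pair has a nonnegative *slack*

$$z(p,q)=\ell(p,q)-\frac{L(p,q)-b}{r}.$$

We call a pair *tight* if its slack is zero. Counting the tokens in a bucket of size $b$ and rate $r$ gives

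$$r\,z(p,q)=(\text{tokens missing just before }p)+r\cdot(\text{time spent full in }[A_p,A_q])+(\text{tokens left just after }q).\tag{1}$$

### B. The Interleaved Regulator

Let $B_q$ and $E_q$ be the times at which $q$ enters and leaves the IR. Write $p\prec q$ if $p$ enters before $q$. We allow a *rate margin* $\varepsilon\in[0,1)$: a flow with contract $\gamma_{r,b}$ is shaped with $\gamma_{r/(1-\varepsilon),\,b}$. The input-output relation of the IR [3] is

$$E_q=\max\Big\{B_q,\ \max_{p\prec q}E_p,\ \max_{(p,q)\text{ a pair}}\big(E_p+s(p,q)\big)\Big\},\qquad s(p,q)=(1-\varepsilon)\frac{L(p,q)-b}{r}.\tag{2}$$

We write $z_\varepsilon=\ell-s=\varepsilon\ell+(1-\varepsilon)z$. The setting of [1] is $\varepsilon=0$.

## III. Related Work on Regulators after Non-FIFO Systems

The shaping-for-free property is due to Specht and Samii [2] and Le Boudec [3]. Trajectories with unbounded delay were constructed for nonideal clocks [5], for packet replication and elimination [6], and for FIFO-per-flow systems with arbitrarily small delay [1, Thm. 3]. In all three, the adversary chooses the traffic.

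The known remedies change the device or its configuration. Restoring the packet order before the IR removes the instability [6]. Jiang [8] bounds the delay of the length-rate-quotient variant for any input order, provided that the ratios of flow rate to shaping rate sum to at most one. For $n$ equal flows, this multiplies the shaping rates by $n$. Lübeck et al. [7] show by simulation that doubling rates or bursts helps in their scenarios.

Theorem 1 uses the exponential union bound of stochastic network calculus [9], [10], applied to slacks instead of traffic volumes. The form of $\Phi^*$ comes from the speed of a branching random walk [11]. Following such a walk with a population of fixed size is also a known idea [12]. The constant $1/e$ is the one found by Aldous for long paths of small average weight in the randomly weighted complete graph [13]; see [14]–[16] for finer results. In that model, the edge weights are independent and a path visits each vertex once. Here the same $n$ flows are revisited forever, and the whole timing of a periodic flow is fixed by two random numbers. Controlling these revisits is the main difficulty in Theorem 2.

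## IV. System Model and Notations

There are $n$ flows, and flow $f$ obeys $\gamma_{r_f,b_f}$ at its source. Each flow emits finitely many packets in finite time. Clocks are ideal. The network is empty at time $0$ and carries the packets emitted from then on. They cross a system $S$ and then the IR. The system $S$ is causal, lossless and FIFO-per-flow, and its delay is at most $D$. The *penalty* of packet $p$ is

$$X_p=E_p-A_p-D.$$

Shaping-for-free says that $X_p\le0$ when $S$ is FIFO. We consider two models of reordering.

- **Worst-case model.** $S$ is any system such that $q\prec p$ implies $A_q\le A_p+J$. It may depend on the entire traffic. We set $A_p^-=A_p$ and $A_p^+=A_p+J$.
- **Random model.** Packet $p$ is first delayed by $J\xi_p$. The $\xi_p\in[0,1]$ are i.i.d., not constant, and independent of the sources. The packets then cross any FIFO stage. We set $A_p^-=A_p^+=A_p+J\xi_p$.

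The random model is a special case of the worst-case one. In both, $q\prec p$ implies $A_q^-\le A_p^+$.

Two classes of stationary sources play a special role.

- A **periodic** flow emits one packet of size $b_f$ every $I_f=b_f/r_f$ seconds, with a uniform phase.
- An **on-off** flow alternates between i.i.d. *active periods* and independent *silences* that are exponential with rate $\beta_f$. An active period starts with a packet, lasts less than $H$ and contains at most $P$ packets. Its pattern is otherwise arbitrary. It includes the time needed to refill the bucket, which is full throughout each silence.

By (1), the slack of a pair of an on-off flow is at least the total silent time between its two packets.

| Notation | Meaning |
|---|---|
| $A_p,\ B_p,\ E_p,\ X_p$ | Emission time, IR entry time, IR exit time, penalty |
| $\ell,\ z,\ z_\varepsilon$ | Length, slack, and slack with margin of a pair |
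| $D,\ J,\ \varepsilon$ | Delay bound of $S$, reordering, rate margin |
| $\nu(d\ell)$ | Rate of one flow's tight pairs with length in $d\ell$ |

The main text gives the idea of each proof, and the appendices give the details.

## V. Delay Bounds after a Non-FIFO System

### A. Chains of Pairs

A late packet delays later packets of its own flow through the shaping constraint. It delays other flows by blocking the queue. Chains record how these two effects alternate.

**Definition 1 (Chain).** A *chain* is a sequence of pairs $(p_1,q_1),\dots,(p_k,q_k)$, $k\ge1$, such that:

- consecutive pairs belong to different flows;
- the packets of each flow appear in emission order, without repetition;
- $A^-_{q_{i-1}}\le A^+_{p_i}$ for $i\ge2$.

Its *gaps* are $x_i=A_{p_i}-A_{q_{i-1}}\ge-J$, and its *gain* is

$$G=-\sum_{i=1}^k z_\varepsilon(p_i,q_i)-\sum_{i=2}^k x_i .$$

**Lemma 1.** If $X_p>0$, then some chain, with all its packets emitted in $[0,A_p+J]$, satisfies $X_p\le G-(A_p-A_{q_k})$.

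The proof in Appendix B.1 unrolls (2). Only negative gaps add to the gain. Spring builds an endless chain of tight pairs whose average gap is negative. With independent sources, such a chain must arise by coincidence.

### B. A Bound for Any Number of Independent Flows

**Definition 2 (Slack envelope).** Let $\theta>0$. A number $\kappa_f$ is a *$\theta$-slack envelope* of flow $f$ if the following holds for every $i\ge0$. Under the conditional law of $f$ given the times and sizes of its first $i$ packets, for every $t$ not before the $i$-th emission (every $t\ge0$ if $i=0$),

$$\mathbb E\sum_{(p,q)}e^{-\theta\,(A_p-t+z_\varepsilon(p,q))}\le\kappa_f .\tag{3}$$

The sum is over the pairs of $f$ in which $p$ comes after the $i$-th packet and $A_p\ge t$.

The envelope depends only on the source and its shaping curve. It is context-agnostic in the sense of [1].

**Theorem 1 (Penalty after a non-FIFO system).** Let the flows be independent, with fixed contracts and $\theta$-slack envelopes $\kappa_f$. Assume that

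$$m=e^{\theta J}\sum_f\kappa_f<1 .$$

For all $T,x\ge0$, outside an event of probability at most

$$\big(1+\theta(T+J)\big)\,\frac{m}{1-m}\,e^{-\theta x},$$

every packet emitted in $[0,T]$ has $X_p\le x$, for every system $S$ of the worst-case model.

The idea is that appending one pair multiplies the expected sum of $e^{\theta G}$ over chains by at most $m$ (Appendix B.2). The next result, proved in Appendix B.3, supplies envelopes.

**Proposition 1.** Let $\varepsilon=0$ and consider an on-off flow with $\beta_f=\beta$. Assume that every pair inside an active period that does not start at its first packet has slack at least $\zeta\in(0,\infty]$. Let $Q(\theta)$ be the expected sum of $e^{-\theta z}$ over the pairs inside one active period. Then

$$\kappa_f=\frac\beta\theta\Big(Q(\theta)+P^2\frac\beta\theta\Big)+P(P-1)\Big(e^{-\theta\zeta}+\frac\beta\theta\Big)$$

is a $\theta$-slack envelope. If every packet but the first of its active period finds at least $r_f\zeta$ tokens missing, then the assumption holds and the last $\beta/\theta$ may be multiplied by $e^{-\theta\zeta}$.

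For these flows, $\kappa_f=O(1/\theta)$. Taking $J=0$ and $\theta\to\infty$ recovers shaping-for-free almost surely. For small $J>0$, taking $\theta=1/J$ bounds the penalty by a multiple of $J\ln(T/J)$ at any fixed confidence level. A small deviation from FIFO thus costs a small penalty.

*Application to the sources of Spring.* Each source in [1] repeatedly emits two packets of size $b$, spaced by $I=b/r$. Suppose that it then waits $I$ plus an independent exponential time. Here $P=2$, $Q=1$ and $\zeta=\infty$. Take 100 such sources with $I=1$ ms, $\beta=40\ \mathrm s^{-1}$ and $J=20\ \mu$s. With $\theta=1/J$, we get $m<0.66$. The probability that any packet suffers a penalty above 1 ms within one year is below $10^{-9}$. With the same $I$ and $J$, three sources coordinated by Spring build up more than two days of delay in that year.

## VI. The Reordering Threshold of the Interleaved Regulator

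### A. The Many-Flow Regime

We now take $n$ i.i.d. copies of a stationary random flow whose packets are at least $\tau>0$ apart. The contract and the other parameters of a flow may be random, so the flows need not be alike. For periodic flows, $I_f$ has a bounded density on $[\tau,H]$. For on-off flows, the description in Section IV holds given the parameters, with common constants $H$, $P$ and $\beta\ge\beta_f$.

**Definition 3 (Non-resonance).** The flow is *non-resonant* if there is a constant $C$ such that, for all intervals $U$ and $V$,

$$\mathbb E\,\#\{\text{pairs }(p,q):A_p\in U,\ A_q\in V\}\le C\,|U|\,|V| .\tag{4}$$

Any stationary flow with a minimum spacing becomes non-resonant if its time axis is stretched by an independent factor with a bounded density on a compact subinterval of $(0,\infty)$. Indeed, only $O(\ell)$ pairs per packet can be stretched to length $\ell$, and each contributes a density $O(1/\ell)$ there. In particular, our periodic flows are non-resonant.

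Let $\nu(d\ell)$ be the mean number of tight pairs of one flow, per unit of time, with length in $d\ell$. By (4), $\nu(d\ell)\le C\,d\ell$. The transition occurs at the scale

$$J=j/n,\qquad\varepsilon=a/n,\qquad\text{with } j>0\text{ and }a\ge0\text{ fixed}.$$

Let $\Delta=j$ in the worst-case model. In the random model, let $\Delta=j(\xi-\xi')$ for two independent copies of $\xi_p$. Define

$$\Phi(\theta)=\frac{\mathbb E\,e^{\theta\Delta}}{\theta}\int e^{-\theta a\ell}\,\nu(d\ell),\qquad\Phi^*=\inf_{\theta>0}\Phi(\theta)\in[0,\infty].\tag{5}$$

### B. The Threshold

**Theorem 2 (Reordering threshold).** Consider $n$ i.i.d. stationary non-resonant flows with packets at least $\tau$ apart. Let $J=j/n$ and $\varepsilon=a/n$, in either model, and let $n\to\infty$.

1/ If $\Phi^*>1$, then with probability tending to 1 the delay grows linearly:

$$\liminf_{A_p\to\infty}X_p/A_p>0 .$$

In the random model, this holds for every FIFO stage. In the worst-case model, it holds for a system that depends on the traffic and delays each packet by $0$ or $J$.

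2/ If $\Phi^*<1$, and the flows are all periodic or all on-off as in Section VI-A, then there is a stationary process $X^*$ such that $X_p\le X^*(A_p)$ for every packet and every system of the model. With probability tending to 1, $X^*$ is finite at all times and $X^*(t)=o(t)$ as $t\to\infty$. Moreover, for each $t$,

$$\mathbb P\big(X^*(t)\le(\ln n)^2/n\big)\to1 .$$

*Intuition.* At the time scale $1/n$, only tight pairs matter. Those that start just after a given packet look like a Poisson process. By non-resonance, they end at unrelated times, where the same picture repeats. The gains of the chains thus behave like a branching random walk whose offspring has Laplace transform $\Phi$. Its maximum drifts upward when $\Phi^*>1$ and downward when $\Phi^*<1$.

This picture holds only for a limited time, whereas the theorem concerns an infinite horizon. For 1/, we show that a short gaining chain starts at nearly every instant, and we concatenate such chains (Appendix B.4). For 2/, we show that the best chain in a block slightly longer than $\ln n$ revisits flows very rarely. A first-moment bound then applies to the block, and the ergodic theorem extends it to all times (Appendix B.5).

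### C. Explicit Thresholds

**Corollary 1 (On-off flows without margin).** In the setting of Theorem 2, take on-off flows and $\varepsilon=0$. Let $N=n\,\nu((0,\infty))$ be the total mean rate of tight pairs. In the worst-case model,

$$\Phi^*=e\,N\,J .$$

If only the first packet of an active period can start a tight pair, then part 1/ holds for the fixed system that delays these first packets by $J$ and no others. In the random model with $\xi_p$ uniform on $[0,1]$,

$$\Phi^*=N J\,\min_{u>0}\frac{4\sinh^2(u/2)}{u^3}\approx0.656\,N J .$$

Suppose that all packets are smaller than $b_f$, and that an active period ends as soon as the bucket is full again. By (1), $N$ is then the rate of the packets that leave their source's bucket empty. It can be measured at the sources.

For the last class of flows in Proposition 1, $\theta\kappa_f$ tends to the flow's rate of tight pairs divided by its fraction of silent time. For these flows, the condition of Theorem 1 with $\theta=1/J$ asymptotically loses only that fraction.

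**Corollary 2 (Periodic flows).** In the setting of Theorem 2, take periodic flows and define

$$a^*=\inf\Big\{a>0:\ \inf_{\theta>0}\ \frac{\mathbb E\,e^{\theta\Delta}}{\theta}\ \mathbb E\Big[\frac1{I_f\,(e^{\theta aI_f}-1)}\Big]<1\Big\}.$$

Then $0<a^*<\infty$. Part 1/ applies for $a<a^*$ and part 2/ for $a>a^*$. In the worst-case model, $a^*\le\frac{e^2}4j^2\,\mathbb E[I_f^{-2}]$, and the ratio of the two sides tends to 1 as $j\to0$.

Both corollaries are proved in Appendix B.6.

### D. Limits of the Result

Non-resonance cannot be dropped. Let all flows have the same period $I$, and let $\varepsilon=0$, so that $\Phi^*=\infty$. The largest spacing between the phases is of order $(\ln n)/n$, so it exceeds $J$ with probability tending to 1. Cut time into rounds of length $I$ at this spacing. No packet overtakes a packet of an earlier round. Induction on (2) then shows that each packet leaves at most $D$ after the end of its round, so $X_p\le I$.

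Theorem 2 is asymptotic and says nothing when $\Phi^*=1$. Its stability part is proved only for the two stated classes. Both theorems concern one IR fed by independent sources, and flows that have crossed a common queue are in general no longer independent.

## VII. Conclusion

With coordinated sources, the IR tolerates no reordering [1]. With many independent, non-resonant on-off sources and no margin, its worst-case threshold is $1/(eN)$, and random jitter of the same order also destabilizes it. With many such periodic sources, it needs a rate margin whose critical value is explicit. The instability is therefore not an artifact of the adversary: for these sources, it is governed by how often the flows meet their contracts with equality. Extending the threshold to several regulators in series remains open.

## Appendix A. Notations and Tools for the Proofs

Stationary flows are defined on the whole time axis. Let $\mu(d\ell,dz)$ be the mean number of pairs of one flow, per unit of time, with length in $d\ell$ and slack in $dz$. Its restriction to $z=0$ is $\nu$.

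In the proof of Theorem 2, $n$ is large. In particular, $J<\min(\tau/3,1)$ and $\varepsilon\le1/2$. "With high probability" (w.h.p.) means with probability tending to 1. Implied constants do not depend on $n$. We use the Azuma–Hoeffding inequality and the following two results.

*Cramér's theorem* [17, §2.2]. If $\Lambda$ is a nonzero finite measure on $\mathbb R$ with compact support, then for every $\delta$,

$$\lim_{K\to\infty}\Lambda^{*K}\big([K\delta,\infty)\big)^{1/K}=\inf_{\theta\ge0}e^{-\theta\delta}\int e^{\theta y}\Lambda(dy).$$

*Ergodic theorems.* Let $(Y_i)_{i\in\mathbb Z}$ be stationary, nonnegative and integrable. Its forward and backward averages converge almost surely to a common random limit with mean $\mathbb EY_0$. The probability that some average $\frac1k\sum_{i=0}^{k-1}Y_{-i}$ exceeds $\alpha$ is at most $\mathbb EY_0/\alpha$.

## Appendix B. Formal Proofs

### B.1 Proof of Lemma 1

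Follow the maximizing terms in (2) backward from $p$. This gives

$$E_p=B_{p_0}+\sum_{i=1}^ks(p_i,q_i),\qquad p_0\preceq p_1\prec q_1\preceq p_2\prec\dots\prec q_k\preceq p .$$

If $k=0$, then $E_p\le B_p$ and $X_p\le0$. So $k\ge1$.

Suppose that two consecutive pairs belong to the same flow. They share at most one packet, whose size is at most $b_f$. Hence $s(p_i,q_{i+1})\ge s(p_i,q_i)+s(p_{i+1},q_{i+1})$, and merging them does not decrease the sum. After all such merges, the packets are strictly increasing for $\prec$, so the pairs form a chain. Each of its packets is $\preceq p$ and is therefore emitted by time $A_p+J$.

For a chain, $\sum_is(p_i,q_i)=A_{q_k}-A_{p_1}+G$. Since $B_{p_0}\le B_{p_1}\le A_{p_1}+D$, we get $E_p\le D+A_{q_k}+G$. ∎

### B.2 Proof of Theorem 1

Let $T'=T+J$. Let $Z_k$ be the sum of $e^{\theta(G+J)}$ over the chains of $k$ pairs that use packets emitted from time $0$ on and have $A_{p_1}\le T'$. It does not depend on $S$. By Lemma 1, a penalty above $x$ in $[0,T]$ implies $\sum_kZ_k>e^{\theta x}$.

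For $u\in[0,T']$, we have

$$1=e^{-\theta u}+\theta\int_0^{T'}\mathbb 1_{\{t\le u\}}\,e^{-\theta(u-t)}\,dt.$$

Apply this with $u=A_{p_1}$ and use (3) with $i=0$. We obtain $\mathbb EZ_1\le(1+\theta T')m$.

Note that (3) also holds for earlier values of $t$, because lowering $t$ further adds no pair and decreases every term.

Label each packet by its flow and its rank in that flow. Fix the labels of $k$ pairs, and a flow $f$ other than that of $q_k$. Let $i$ be the largest rank of $f$ among these labels, or $0$ if there is none. The contribution of these $k$ pairs to $Z_k$, and the time $t=A_{q_k}-J$, are determined by the other flows and the first $i$ packets of $f$.

A pair $(p,q)$ of $f$ can be appended only if $p$ has rank above $i$ and $A_p\ge t$. It multiplies the contribution by $e^{\theta J}e^{-\theta(A_p-t+z_\varepsilon(p,q))}$. By independence and (3), these factors have a conditional expected sum of at most $e^{\theta J}\kappa_f$. Summing over $f$ and over the labels gives $\mathbb EZ_{k+1}\le m\,\mathbb EZ_k$. Markov's inequality concludes the proof. ∎

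### B.3 Proof of Proposition 1

The slack of a pair is at least the sum of the silences that it spans. Hence the pairs from a given packet to later active periods have an expected sum of $e^{-\theta z}$ of at most

$$P\sum_{k\ge1}\Big(\frac{\beta}{\beta+\theta}\Big)^k=P\frac\beta\theta .$$

For $i\ge1$, condition in addition on the whole active period of the $i$-th packet. At most $P-1$ packets of this period remain, and none of them is its first. Each contributes at most $Pe^{-\theta\zeta}+P\beta/\theta$ to (3). This gives the second term of $\kappa_f$. If each finds $r_f\zeta$ tokens missing, then (1) adds $\zeta$ to the lower bound on the slack of all its pairs, which gives the stated improvement.

The later active periods start with intensity at most $\beta$, and the flow restarts afresh at each of them. Consider a packet at offset $o$ in a period that starts at time $u$. Its factor $\mathbb 1_{\{u+o\ge t\}}e^{-\theta(u+o-t)}$ integrates over $u$ to at most $1/\theta$. These periods therefore contribute at most $(\beta/\theta)(Q(\theta)+P^2\beta/\theta)$. For $i=0$, this last computation covers all active periods. ∎

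### B.4 Proof of Theorem 2, Part 1/

A *route* from time $u$ to a later time $v$ is a possibly empty sequence of tight pairs such that

$$u<A^+_{p_1},\qquad A^-_{q_{i-1}}<A^+_{p_i},\qquad A^-_{q_k}\le v .$$

Its *profit* is $(1-\varepsilon)\sum_i\ell(p_i,q_i)-(v-u)$. Routes can be concatenated, and their profits add.

**Step 1: truncation.** Let $\Lambda$ be the image of $\mathbb P(d\Delta)\,dx\,\nu(d\ell)$, $x>0$, under the map $y=\Delta-x-a\ell$. Then $\int e^{\theta y}\Lambda(dy)=\Phi(\theta)$. Define $\Lambda_h$ and $\Phi_h$ in the same way, with the restrictions $x\le h$ and $\ell\le h$.

We claim that $\Lambda((0,\infty))>0$. For $a=0$, this follows from $\nu\ne0$ and $\mathbb P(\Delta>0)>0$. For $a>0$, $\Phi$ is finite and $\Lambda$ has no atoms. If the claim failed, $\Phi(\theta)$ would tend to $0$ as $\theta\to\infty$, contrary to $\Phi^*>1$.

So for large $h$, $\Phi_h$ grows exponentially in $\theta$. The sets $\{\theta\ge0:\Phi_h(\theta)\le1\}$ are then compact and decrease with $h$. Their intersection is empty, because $\Phi_h\uparrow\Phi>1$ for $\theta>0$ and $\Phi_h(0)\to\infty$. Fix an $h$ for which the set is empty. Then $\inf_{\theta\ge0}e^{-\theta\delta}\Phi_h(\theta)>1$ for small $\delta>0$. By Cramér's theorem, we can fix $K$ such that

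$$\Lambda_h^{*K}([1,\infty))\ge4.\tag{6}$$

**Step 2: probes.** Extend the flows to an infinite i.i.d. sequence and keep an initial segment whose size is Poisson with mean $n-n^{2/3}$. Except with probability $o(n^{-2})$, we keep only actual flows. The kept flows, together with their variables $\xi_p$, form a Poisson process on the space of trajectories.

A *particle* is a time $u$, and its *window* is $(u,u+h/n]$. To *open* the window, we reveal every flow that is not yet revealed and has a packet $p$ with $A_p^+$ in the window. Each tight pair $(p,q)$ of length $\ell\le h$ that starts at such a packet gives a *child* at time $A_q^-$. Its *score* is $n$ times the profit of the one-pair route from $u$ to $A_q^-$, namely

$$n\big[(A_p^+-A_p)-(A_q^--A_q)\big]-n(A_p^+-u)-a\ell .$$

A flow has at most one value $A_p^+$ in a window. Suppose that nothing had been revealed and that the Poisson mean were $n$. By stationarity, the scores of the children would then have a law that depends on neither $u$ nor $n$, with mean measure $\Lambda_h$. We call the branching random walk with this offspring law *ideal*.

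A *probe* from $u$ explores $K$ generations. It returns the descendants in generation $K$ whose total score is at least 1. It aborts and returns nothing in two cases:

- it would create more than $C_0$ particles;
- the window of a new particle would meet that of another particle, from this or an earlier probe.

The offending particles are discarded, so the windows remain pairwise disjoint. By (6), we can fix $C_0$ such that the ideal probe, subject only to the first rule, returns at least 3 particles on average.

We will create $O(\ln^4n)$ windows in all. Given the past, the unrevealed flows form the original Poisson process restricted to the trajectories that avoid the opened windows. At each opening, (4) bounds each of the following quantities by $n\cdot O(\ln^4n)\cdot O(n^{-2})=o(1)$:

- the intensity of the trajectories that hit both the current window and an opened one;
- the expected number of children whose window meets an existing one;
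- the expected number of couples of children from different flows whose windows meet.

Children from the same flow are at least $\tau-J$ apart. The change in the Poisson mean also costs $o(1)$ in total variation. So, uniformly in the past, a probe can be coupled to agree with the ideal one with probability $1-o(1)$. The number of particles that it returns lies in $[0,C_0]$ and has conditional mean at least 2.

**Step 3: a profitable route from a given time.** Fix $t$ and let $M=\lceil\ln^2n\rceil$. Start with the particles $t+ih/n$, $0\le i<M$. In each round, probe from the $M$ current particles and keep $M$ of those returned. By the Azuma–Hoeffding inequality, a round returns fewer than $M$ particles with probability at most $e^{-2M/C_0^2}$.

Run $\lceil Mh\rceil+2$ rounds. If all succeed, any final particle ends a route from $t$ with profit at least $2/n$ and duration $O(\ln^2n)$. Extend this route to the next multiple of $1/n$.

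Call a point of the grid $\mathbb Z/n$ *good* if some route leads from it to a later grid point, with profit at least $1/n$ and duration at most $\ln^3n$. We have shown that each grid point is good with probability at least $1-n^{-2}$.

**Step 4: concatenation.** Goodness is stationary along the grid. By the ergodic theorem and Markov's inequality, the limiting fraction of points that are not good is below $n^{-3/2}$, with probability at least $1-n^{-1/2}$. Assume that this holds.

Start at time 1. At a good point, follow its route. At any other point, follow the empty route to the next grid point. Up to a large visited time $t$, the empty routes cost at most $n^{-3/2}t$ in time and in profit. Hence at least $t/(2\ln^3n)$ good points have been used. The total profit is at least $c_nt$, where

$$c_n=\frac1{2n\ln^3n}-n^{-3/2}>0 .$$

We next arrange that $q_i\preceq p_{i+1}$ along this infinite route. In the random model, this follows from the definition of a route. In the worst-case model, let $S$ delay by $J$ each $p_{i+1}$ that differs from $q_i$, and no other packet. Since $J<\tau/3$, the packet $q_i$ can equal $p_{i'}$ only for $i'=i+1$. So no $q_i$ is delayed, and $q_i\preceq p_{i+1}$. This system is FIFO-per-flow.

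By (2), the last packet $q$ of the route up to $t$ satisfies

$$E_q\ge(1-\varepsilon)\sum_i\ell(p_i,q_i)\ge t-1+c_nt .$$

Every packet emitted after $t+J$ enters the IR after $q$, so it leaves no earlier. Consecutive visited times are at most $\ln^3n$ apart. Hence $\liminf X_p/A_p\ge c_n$. ∎

### B.5 Proof of Theorem 2, Part 2/

Let $X^*(t)$ be the supremum of $0$ and of $G-(t-A_{q_k})$ over all chains on the whole time axis with $A_{q_k}\le t+J$. This process is stationary, and $X_p\le X^*(A_p)$ by Lemma 1.

**Step 1: constants.** Fix $\theta$ with $\Phi(\theta)<1$. For periodic flows, every pair is tight and $\nu$ has infinite mass, so $a>0$.

For on-off flows, a pair that spans $k$ silences of total duration $\sigma$ has $\ell\le(k+1)H+\sigma$ and $z\ge\sigma$. For a large constant $K$, it follows that

$$\int e^{\ell-Kz}\,d\mu\le\beta P^2e^H\sum_{k\ge0}\Big(\frac{e^H\beta}{\beta+K-1}\Big)^k<\infty.\tag{7}$$

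Take $\eta>0$ with $\theta\eta\le1$, and with $\eta\le a/2$ in the periodic case. Define

$$\varphi_n=\frac{n\,\mathbb E\,e^{\theta(1-\eta/n)\Delta}}{\theta(n-\eta)}\int e^{\theta(\eta\ell-nz_\varepsilon)}\,d\mu .$$

We have $nz_\varepsilon=a\ell+n(1-\varepsilon)z$. Dominated convergence applies, by (7) or by $\nu(d\ell)\le C\,d\ell$. It shows that $\varphi_n$ converges to (5) with $a$ replaced by $a-\eta$, and that this limit tends to $\Phi(\theta)$ as $\eta\to0$. We fix $\eta$ so that $\varphi_n\le1$ for large $n$.

Define the *tilted gain* of a chain as

$$G'=G+\frac\eta n(A_{q_k}-A_{p_1})=\sum_{i=1}^k\Big(\frac\eta n\ell(p_i,q_i)-z_\varepsilon(p_i,q_i)\Big)-\Big(1-\frac\eta n\Big)\sum_{i=2}^kx_i.\tag{8}$$

From now on, $T=\ln n\cdot\ln\ln n$. Let $V$ be the maximum of $0$ and of $G'$ over the chains whose packets are all emitted in $[0,T+1]$. Steps 2 to 4 prove that

$$\mathbb EV=o(T/n).\tag{9}$$

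Such a chain has at most $\bar k=O(T)$ pairs, because $A_{p_{i+1}}\ge A_{p_i}+\tau-J$. Put

$$w=2\big(\bar kJ+\eta(T+1)/n\big)=O(T/n).$$

All slacks are nonnegative and all gaps are at least $-J$. Hence $V\le w$, and a chain with $G'>0$ has $|x_i|\le w$ and $z(p_i,q_i)\le w$ for all $i$.

When $V>0$, choose a maximizing chain with the fewest pairs, and call it *optimal*. Set $P=2$ for periodic flows. Let $c=\lceil(\ln\ln n)^3\rceil$ and $R=2Pc+2$. Note that $T^{O(cR)}=n^{o(1)}$.

**Step 2: revisits are locally rare.** We prove that w.h.p. no flow appears more than $P$ times in any segment of at most $R$ consecutive pairs of the optimal chain.

Describe a segment by the flow and the index of each of its packets. For a periodic flow, the index is the packet's rank after time 0. For an on-off flow, it consists of the rank of the active period among those that start after $-H$, and the packet's rank in that period. There are at most $n^{u+o(1)}$ descriptions with $u$ distinct flows. It thus suffices to show that each offending description occurs with probability at most $n^{-u-1+o(1)}$.

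*On-off flows.* A flow that appears more than $P$ times supplies more than $2P$ packets, which lie in at least three active periods. The packets of the segment thus lie in at least $u+2$ active periods.

Condition on the parameters of the flows, their past before $-H$, and the patterns of their active periods. The remaining silences are independent and exponential. List the active periods in the order in which the segment first meets them. Within one flow, this order is chronological. So the start time of each period, given those listed before it, has density at most $\beta$.

Each start time but the first is confined to an interval of length at most $2w$ that is determined by the previous ones. If the period is first met at some $p_i$, this is because $|x_i|\le w$. If it is first met at some $q_i$, this is because the silences between $p_i$ and $q_i$ total at most $w$. The probability is at most $(2\beta w)^{u+1}$, as required.

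*Periodic flows.* A *return* consists of two successive appearances $i<i'$ of one flow $f$, called its *base*. Consider the quantity

$$\sum_{i<i''<i'}\ell(p_{i''},q_{i''})-(A_{p_{i'}}-A_{q_i})=-\sum_{i<i''\le i'}x_{i''}.\tag{10}$$

The left side equals $\sum_gd_gI_g$ for an integer vector $d$ that is fixed by the description. Here $d_f<0$, $d_g>0$ for the flows $g$ that appear between $i$ and $i'$, and $d_g=0$ for all others.

All pairs are tight, so $G=(1-\varepsilon)\sum_i\ell(p_i,q_i)-(A_{q_k}-A_{p_1})$. Replacing pairs $i,\dots,i'$ by the single pair $(p_i,q_{i'})$ gives a chain with fewer pairs, and lowers $G'$ by $1-\varepsilon$ times (10). Hence every return in a segment of the optimal chain satisfies

$$0<\sum_gd_gI_g\le Rw.\tag{11}$$

If a flow appears three times, the segment contains two successive returns with the same base $f$. We claim that it contains two returns with linearly independent vectors. Otherwise, by (11), all its return vectors are positive multiples of each other, so they have the same base and the same support. Some flow $g\ne f$ then appears inside both returns of $f$. This creates a return with base $g$, which is a contradiction.

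Two independent integer vectors have a $2\times2$ minor of absolute value at least 1. The periods are independent with bounded density, so the two conditions (11) hold with probability $O(R^2w^2)$. Given the periods, the phases are independent with density at most $1/\tau$. Each of the $u-1$ first entries into a further flow confines that flow's phase to an interval of length $2w$. The probability is at most $O(R^2w^2)(2w/\tau)^{u-1}$, as required.

We also need that w.h.p. every pair of the optimal chain satisfies

$$\eta\ell-nz_\varepsilon\le3\eta H.\tag{12}$$

For periodic flows, the left side is negative. For on-off flows, the probability that some flow has two consecutive silences in $[0,T+1]$ of total duration at most $w$ is $O(nTw^2)=o(1)$. So w.h.p. each pair with slack at most $w$ spans at most one silence and has $\ell\le3H$.

**Step 3: revisits are globally rare.** Consider a list of distinct flows $f_1,\dots,f_u$ with $u\le\bar k$. Let $W_i$ be the set of times within $w$ of a packet emitted in $[0,T+1]$ by one of $f_1,\dots,f_{i-1}$. Call $f_i$ *attached* if it has a packet in $W_i$, and *special* if it has at least two.

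The set $W_i$ has measure $O(T^3/n)$. By stationarity and (4), given the earlier flows, $f_i$ is attached with probability at most $\rho$ and special with probability at most $\rho^2$, where $\rho$ is a constant times $T^3/n$. The expected number of lists in which $f_2,\dots,f_u$ are all attached and at least $c$ are special is thus at most

$$\sum_{u\le\bar k}(2n)^u\rho^{\,u-1+c}\le\exp\big(O(T\ln T)-(1-o(1))\,c\ln n\big)\to0 .$$

List the flows of the optimal chain by first appearance. Each flow after the first is attached through the first packet of its first pair. Hence w.h.p. fewer than $c$ of them are special.

Call a pair *old* if its flow appears earlier in the chain, and *new* otherwise. Suppose that pair $i$ is old, and consider the flows of pairs $i-1$ and $i$. The one that comes later in the list is special. Indeed, its packet $q_{i-1}$ or $p_i$ is within $w$ of a packet of the other flow, and it is not the first packet of that flow's first pair. This has two consequences.

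- The new pair just before a maximal run of old pairs belongs to a special flow, and different runs give different flows. So there are fewer than $c$ runs.
- A run of $R$ old pairs would contain at least $R/2>Pc$ pairs of special flows. This contradicts Step 2.

Therefore, w.h.p. the optimal chain has fewer than $cR$ old pairs.

**Step 4: first moment.** Let $Z$ be the sum of $e^{\theta nG'}$ over the chains in $[0,T+1]$ that satisfy (12) and have fewer than $cR$ old pairs.

The packets of a chain are distinct. Averaging over the $\xi_p$ therefore replaces the conditions $A^-_{q_{i-1}}\le A^+_{p_i}$ by the factors $\psi(x_i)$, where $\psi(x)=\mathbb P(x\ge-\Delta/n)$. By (8), each pair $i\ge2$ then carries the weight

$$\psi(x_i)\,e^{-\theta(n-\eta)x_i}\,e^{\theta(\eta\ell-nz_\varepsilon)} .$$

Fix the number of pairs and the positions of the old ones, which can be done in $n^{o(1)}$ ways. Sum over the pairs from the last to the first, each time conditioning on all the flows that appear earlier.

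- A new pair belongs to one of at most $n$ flows that are independent of the conditioning. By stationarity, its expected total weight is at most
$$n\int\psi(x)e^{-\theta(n-\eta)x}\,dx\int e^{\theta(\eta\ell-nz_\varepsilon)}\,d\mu=\varphi_n\le1 .$$
- An old pair can be chosen in $O(T^3)$ ways. By (12), each choice has weight at most $e^{\theta j+3\theta\eta H}$.
- The first pair has expected total weight $O(nT)$.

Hence $\mathbb EZ\le n^{1+o(1)}$, and $Z\le n^2$ w.h.p. By Steps 2 and 3, w.h.p. either $V=0$ or the optimal chain is counted in $Z$. So $V\le2\ln n/(\theta n)$ w.h.p. Since $V\le w$ always, (9) follows.

**Step 5: from one block to all times.** Cut time into the blocks $[iT,(i+1)T)$, $i\in\mathbb Z$. Let $V_i$ be the analog of $V$ for the interval $[iT,(i+1)T+1]$.

For on-off flows, let $U_i$ be the supremum of $0$ and of $\ell-Kz$ over the pairs that start in block $i$. By (7), $\mathbb Ee^{U_i}=O(nT)$, so $\mathbb EU_i=O(\ln n)$. For periodic flows, let $U_i=0$. In both cases, a pair that starts in block $i$ contributes at most $\eta U_i/n$ to (8). Each gap contributes at most $J$.

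Take any chain and group its pairs by the block in which they start. In block $i$, the pairs other than the last, if there are any, form a chain counted in $V_i$. Together with the last pair and its two adjacent gaps, the block contributes to $G'$ at most

$$Y_i=V_i+\eta U_i/n+2J .$$

The sequence $(Y_i)$ is stationary, and $\mathbb EY_0=o(T/n)$ by (9).

If $A_{q_k}\le t+J$, then all pairs start by time $t$, and

$$G-(t-A_{q_k})\le G'-\frac\eta n(t-A_{p_1})+J .$$

It follows that

$$X^*(t)\le J+\sup_{u\le t}\Big(\sum_{i:\ \text{block }i\text{ meets }[u,t]}Y_i-\frac\eta n(t-u)\Big).\tag{13}$$

By the ergodic theorem and Markov's inequality, w.h.p. the averages of $Y_i$ converge in both directions to a limit below $\eta T/n$. On this event, the right side of (13) is finite for all $t$ and is $o(t)$ as $t\to\infty$.

Finally, by the maximal inequality, w.h.p. $\sum_{i=0}^{k-1}Y_{-i}\le k\eta T/n$ for all $k$. An interval that meets $k$ blocks has length at least $(k-2)T$. So (13) gives

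$$X^*(0)\le J+2\eta T/n\le(\ln n)^2/n .$$

By stationarity, the same holds w.h.p. at any fixed $t$. ∎

### B.6 Proofs of the Corollaries

*Corollary 1.* For $a=0$, substitute $u=\theta j$ in (5). In the worst-case model, $\Phi=NJe^u/u$, which is smallest at $u=1$. For uniform $\xi_p$, we have $\mathbb Ee^{\theta\Delta}=4\sinh^2(u/2)/u^2$, which gives the second formula.

Almost surely, a tight pair spans no silence. Under the additional assumption, every $p_i$ of a route is therefore the first packet of an active period, and no $q_i$ is. The fixed system thus gives $q_i\prec p_{i+1}$, which is all that Step 4 of Appendix B.4 requires. ∎

*Corollary 2.* A periodic flow has tight pairs of length $kI_f$ at rate $1/I_f$, for each $k\ge1$. Summing over $k$ turns (5) into the stated expression. Write its infimum as $\Phi^*(a)$, and note that $\Phi^*(0)=\infty$.

By convexity of the exponential, $\Phi^*(a)\ge(a'/a)\Phi^*(a')$ for $0<a<a'$. Hence $\Phi^*>1$ below $a^*$ and $\Phi^*<1$ above it. Since $\Phi(1)\to0$ as $a\to\infty$, $a^*$ is finite.

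The inequalities $x\le e^x-1\le xe^x$ give

$$\frac{\mathbb E[I_f^{-2}]}{a}\,\inf_{\theta>0}\frac{\mathbb Ee^{\theta(\Delta-aH)}}{\theta^2}\ \le\ \Phi^*(a)\ \le\ \frac{\mathbb E[I_f^{-2}]}{a}\,\inf_{\theta>0}\frac{\mathbb Ee^{\theta\Delta}}{\theta^2}.$$

As $\mathbb P(\Delta>0)>0$, the left side tends to infinity when $a\to0$. So $a^*>0$. In the worst-case model with $aH<j$, the two infima are $e^2(j-aH)^2/4$ and $e^2j^2/4$, and the second value holds for all $a$. The upper bound gives $a^*\le\frac{e^2}4j^2\,\mathbb E[I_f^{-2}]$. Then $a^*H=O(j^2)$, and the lower bound gives the asymptotic equality as $j\to0$. ∎
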